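# Diverse Euclidean TSP in Polynomial Time: Structure, Selection, and Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Diverse Traveling Salesman Problem (D-TSP) asks for $k$ tours on $n$ cities, each within a factor $c$ of optimal, whose largest pairwise overlap is as small as possible. Let $a^*$ be the optimal overlap, counted in edges. Lo, Wang, Chen and Yang guarantee overlap $(n+a^*)/2$, and hence half the optimal Jaccard distance, from a number of samples that is exponential in general. We give stronger diversity guarantees in polynomial time for Euclidean instances of any fixed dimension. With the budget relaxed by a factor $1+\varepsilon$, we obtain overlap at most $\max\{\sqrt{na^*},\varepsilon n\}$ for all $k$ up to $e^{\Omega(n)}$, and at most $a^*$ for every fixed $k$. Some relaxation is unavoidable in general unless P = NP. For fixed $c>1$ and instances whose tours are long relative to their diameter, including uniformly random instances, we remove it: $k$ independent draws from explicit samplers on the feasible region attain $1-\varepsilon$ times the optimal Jaccard distance.

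## 1 Introduction

A planner often needs several good solutions that differ from one another. Alternative routes protect a delivery network against failures, and varied patrols are harder to predict. The usual way to formalize this need is to fix a quality threshold and maximize the smallest distance between the chosen solutions.

We study this question for Euclidean tours. Given $n$ cities, a tolerance $c$ and an integer $k$, D-TSP asks for $k$ tours of cost at most $c$ times the optimum that maximize the smallest pairwise Jaccard distance. Equivalently, it minimizes the largest number of edges shared by two of the tours. We write $D_k^*$ and $a^*$ for the two optimal values.

The best guarantees we know of are due to Lo et al. [16]. Their Theorem 4.7 samples until the pool contains an optimal set and then selects greedily. This gives overlap at most $(n+a^*)/2$ and distance at least $D_k^*/2$, but the sample size exceeds the number of feasible tours. Their Theorem 6.5 uses $4k$ samples. It assumes a sampler with a small collision rate and certifies at most $D^*_{4k}/2$. They leave open whether D-TSP has an approximation algorithm, and whether the factor two can be improved for tours.

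**Contributions.** The dimension and $\varepsilon>0$ are fixed throughout.

- **Our main guarantee replaces the arithmetic mean of $n$ and $a^*$ by their geometric mean.** For $k\le e^{\gamma n}$, where $\gamma>0$ is a constant, a deterministic algorithm polynomial in $n$ and $k$ returns tours within $1+\varepsilon$ times the budget, with overlap at most $\max\{\sqrt{na^*},\varepsilon n\}$ (Theorem 6.3).
- **For fixed $k$ no diversity is lost.** Under the same relaxed budget we reach overlap at most $a^*$ in polynomial time (Theorem 4.3).
- **On spread-out instances D-TSP has a randomized approximation scheme with the exact budget.** For fixed $c>1$, we construct samplers from which $k$ draws attain distance $(1-\varepsilon)D_k^*$, with no selection stage (Theorem 7.1). For uniformly random cities this covers $k$ up to $e^{\Omega(n)}$.

The arguments of [16] use no geometry, whereas ours rely on the fixed dimension. Our running times have large exponents, and we make no experimental claims.

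## 2 Related Work

**Diverse tours.** Yang et al. [21] combine a learned sampler with greedy dispersion, and [16] analyzes that design. De Berg, López Martínez and Spieksma [5] bound the cost of two edge-disjoint tours against that of one optimal tour. For the *sum* of pairwise distances, Gao et al. [10] give bicriteria algorithms for spanning trees and other problems, and Gálvez et al. [9] treat tours in time $O^*(k^42^n)$.

**Max–min diversity.** Farthest-point selection is a $1/2$-approximation in any explicitly given metric space [20]. When solutions are implicit, finding a farthest one is itself difficult. Goswami et al. [12] obtain the factor $1/6$ for matroid bases, and $1/2-\varepsilon$ in quasi-polynomial time. Chakraborty et al. [4] obtain $1-\varepsilon$ for Hamming medians of large diameter by sampling coordinates independently. Section 7 applies that idea to blocks of cities. Our search for a far solution uses linear programming and rounding, as in [12] and the Farthest String scheme of [15]. Running a dynamic program on tuples of solutions follows Baste et al. [2].

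**Euclidean approximation schemes.** Our skeleton graph repackages the shifted quadtree of Arora [1] and the patched spanner of Rao and Smith [19]. These schemes simplify a tour by changing its visiting order, which can make different tours identical. Our structural work consists in simplifying tours without creating much overlap. It uses a committee-selection theorem of Jiang, Munagala and Wang [14].

## 3 Problem Definition

We keep the notation of [16] where possible.

| Symbol | Meaning |
|---|---|
| $V$, $n$, $\ell$ | cities, their number, and the dimension $\ell\ge2$ |
| $E_\pi$, $C(\pi)$, $C^*$ | edge set and cost of a tour, and the optimal cost |
| $w(\cdot)$ | total Euclidean length, with multiplicity |
| $\Omega_c$, $N_c$ | tours of cost at most $cC^*$, and their number |
| $a(\pi,\pi')$ | number of shared edges |
| $d(\pi,\pi')$ | Jaccard distance |
| $a(\Pi)$, $D(\Pi)$ | largest overlap and smallest distance within $\Pi$ |

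### 3.1 The Diverse TSP

Every tour has $n$ edges, so
$$d=\frac{2h}{1+h},\qquad h=1-\frac an. \tag{1}$$

**Definition 3.1 (D-TSP).** Given $V\subset\mathbb R^\ell$, $c\ge1$ and $2\le k\le N_c$, find a $k$-subset $\Pi\subseteq\Omega_c$ maximizing $D(\Pi)$. The maximum is $D_k^*(\Omega_c)$. By (1), the same sets minimize $a(\Pi)$, and that minimum is $a^*$.

**Remark 3.2 (The budget needs slack).** Take a planar instance and add a twin of one city at distance at most $\delta\operatorname{diam}(V)$. Visiting the twin just before or just after that city in an optimal tour gives two tours of cost at most $(1+\delta)C^*$. Thus $k=2$, $c=1+\delta$ is a valid input, and any feasible tour yields a $(1+\delta)^2$-approximation for the original instance. A polynomial algorithm that respects the exact budget for every $c$ would therefore be a fully polynomial approximation scheme for Euclidean TSP. None exists unless P = NP [11].

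Constants and polynomial exponents may depend on $\ell$ and the accuracy parameters. Lengths and exponentials are evaluated to polynomially many bits, and we suppress the negligible errors. A set of city pairs is *thin* if every city lies in at most two of them. A thin set on $n'$ cities has at most $n'$ elements.

### 3.2 Tools

We use five published results.

- **(T1)** For fixed $\xi>0$, a tour of cost $\widehat C\le(1+\xi)C^*$ can be computed in deterministic polynomial time [1].
- **(T2)** For fixed $\eta>0$, one can compute in polynomial time a graph on a given point set that preserves distances within a factor $1+\eta$ and has total length $O(\mathrm{MST})$, where $\mathrm{MST}$ is the length of a minimum spanning tree [17].
- **(T3)** Any $N$ points in a cube of side $b$ in $\mathbb R^\ell$ have a spanning tree of length $O(bN^{1-1/\ell})$ [6].
- **(T4)** Suppose $N$ voters each rank a finite set of candidates. For every integer $K\ge1$ there is a set $A$ of at most $K$ candidates such that each candidate is ranked above all of $A$ by fewer than $32N/K$ voters [14, Theorem 1].
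- **(T5)** Suppose linear functions can be optimized in polynomial time over a polytope whose vertices have polynomial encoding length. Then, in polynomial time, one can find a point of it that satisfies polynomially many given linear inequalities, or report that there is none. One can also write that point as a convex combination of polynomially many vertices [13].

The next lemma is a standard use of pessimistic estimators [18].

**Lemma 3.3 (Rounding).** Let $\omega_1,\omega_2,\dots$ be finitely many independent variables with explicitly listed distributions. Let $W=\sum_jW_j(\omega_j)\ge0$ have mean at most $B>0$. For at most $k$ indices $y$, let $X_y=\sum_jX_{y,j}(\omega_j)$, where $0\le X_{y,j}\le n_j\le S$ and $\sum_jn_j\le n$. If $0<\xi\le1/2$ and $S\le2\xi^2n/\ln(k/\xi)$, then one can find in polynomial time an outcome with
$$W\le(1+\xi)B,\qquad X_y\ge\mathbb EX_y-2\xi n\quad\text{for all }y.$$

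*Proof.* Put $\lambda=4\xi/S$ and $\Psi_y=\exp(\lambda(\mathbb EX_y-X_y-\xi n))$. Hoeffding's lemma gives
$$\mathbb E\Psi_y\le e^{\lambda^2Sn/8-\lambda\xi n}=e^{-2\xi^2n/S}\le\xi/k.$$
Hence $W/B+\sum_y\Psi_y$ has mean at most $1+\xi$. Its conditional expectations are computable by independence, so we can fix the variables one at a time without increasing that mean. At the end every summand is at most $1+\xi$. This bounds $W$ and gives $\mathbb EX_y-X_y\le\xi n+S/4\le2\xi n$. ∎

## 4 Routing Tours in a Skeleton

### 4.1 The skeleton

A *layout of width $t$* of a graph $H$ assigns its vertices to the nodes of a tree of maximum degree three. Each node holds at most $t$ vertices, and each tree edge separates the ends of at most $t$ edges of $H$.

**Lemma 4.1 (Skeleton).** For every $\eta\in(0,1)$ there is a constant $t$ for which we can compute, in polynomial time, a graph $H$, a layout of width $t$ and a set $Z\subseteq E(H)$ as follows. The vertices are located, possibly with coincidences, in a cube of side $O(\operatorname{diam}V)$, and edges have their Euclidean lengths. Moreover:

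1. Every city is a vertex of degree one. Its neighbour is not a city and is held by the same node. No node holds two cities.
2. $w(Z)\le\eta C^*$.
3. Any two cities $u,v$ are joined by a path whose edges outside $Z$ have total length at most $(1+\eta)|uv|+\eta C^*/n$.

The proof is in Appendix A. A *routing* of a tour $\pi$ chooses a path of $H$, called a *route*, for each edge of $\pi$. The *standard routing* uses the paths of item 3. Its length outside $Z$, with multiplicity, is at most
$$(1+2\eta)\,C(\pi). \tag{2}$$
It may use the edges of $Z$ very often, and this is what we must control.

For a vertex set $P$, cut every edge leaving $P$ at its midpoint. We call these midpoints the *ports* of $P$, and count the inner half-edges as part of $P$.

### 4.2 Reducing congestion

**Lemma 4.2 (Rerouting without new overlap).** For any tours $\pi_1,\dots,\pi_k$ there are tours $\pi'_1,\dots,\pi'_k$ with $a(\pi_i',\pi_j')\le a(\pi_i,\pi_j)$ for $i\ne j$, such that each $\pi'_i$ has a routing of length at most $(1+(8k+4)\eta)C(\pi_i)$ that uses every edge at most $8k+2$ times.

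*Proof.* Start from the standard routings. Suppose one tour uses an edge $xx'$ more than $8k+2$ times, and orient that tour. At least $4k+2$ of its arcs $u_p\to v_p$ are routed through $xx'$ in the same direction, say from $x$ to $x'$. The $u_p$ are distinct, as are the $v_p$.

Each of $u_1$ and $v_1$ has at most $2k$ neighbours in the union of the current tours. So for some $p\ne1$, neither $u_1u_p$ nor $v_1v_p$ belongs to any current tour. In particular the four cities are distinct. Make the 2-opt move that replaces $u_1v_1,u_pv_p$ by $u_1u_p,v_1v_p$. Route the first new edge along the old prefixes ending at $x$, and the second along the old suffixes starting at $x'$, deleting any loops.

No overlap increases, no edge of $H$ is used more often, and $xx'$ is used less often. The process therefore ends. The length bound follows from (2) and $w(Z)\le\eta C^*$. ∎

### 4.3 The end-to-end guarantee for fixed $k$

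**Theorem 4.3 (No loss of diversity).** For fixed $\ell$, $k$ and $\varepsilon\in(0,1)$, a deterministic polynomial-time algorithm returns $k$ tours of cost at most $(1+\varepsilon)cC^*$ with $a(\Pi)\le a^*$. Equivalently, $D(\Pi)\ge D_k^*(\Omega_c)$.

*Proof.* Put $\xi=\varepsilon/5$, $m=8k+2$ and $\eta=\xi/(m+2)$, and obtain $\widehat C$ from (T1). Regard each edge of $H$ as two half-edges, and round their lengths up to multiples of $\xi\widehat C/(2m|E(H)|)$.

Consider closed walks that visit each city exactly once, use each half-edge at most $m$ times, and have rounded length at most $(1+2\xi)c\widehat C$. The city order of such a walk is a tour of cost at most $(1+\varepsilon)cC^*$. By Lemma 4.2 applied to an optimal set, some $k$ such walks have pairwise overlaps at most $a^*$. We find the best $k$ walks by dynamic programming.

Root the layout at a node holding a city. For any other node, let $P$ be the set of vertices held in its subtree. A *trace* on $P$ consists of $k$ families of port-to-port walks in $P$. Each family must visit every city of $P$ exactly once and use every half-edge at most $m$ times, so it has at most $tm/2$ walks. A city is *open* if it is the first or last city on some walk of the trace. Two cities are *consecutive* in a family if one of its walks visits them with no city in between. The *signature* of a trace records:

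- the end ports of every walk, and its first and last city if it has any;
- for each family, its rounded length and which pairs of open cities are consecutive in it;
- for any two families, the number of city pairs consecutive in both.

There are polynomially many signatures, and we store one trace for each attainable signature.

A trace at a node arises from traces at its children by choosing multiplicities for the $O(1)$ half-edges at the node's own vertices and joining $O(1)$ loose ends. A pair that becomes consecutive in this step consists of cities that were open in a child or are held by the node. The children's signatures tell us whether that pair was already consecutive in another family. Every city open afterwards is also of this kind. Thus the children's signatures and the choice made determine both the validity of the result and its signature. At the root we require each family to close into a single walk, and minimize the largest overlap subject to the length bound. ∎

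## 5 Converting Tours to Plans

For unbounded $k$ we can no longer avoid all edges of the other tours. We choose new edges at random instead, and we confine almost all edges to small groups of cities.

Fix $\xi\in(0,1/16]$ and define, in this order,
$$q=\lceil32/\xi\rceil,\qquad m=512q/\xi,\qquad\eta=\frac{\xi}{m+4},\qquad s=\lceil32tq/\xi\rceil,$$
where $t$ is the width given by Lemma 4.1 for this $\eta$. From now on we assume $2\le k\le e^{\gamma n}$, with $\gamma>0$ sufficiently small in terms of the other constants. This also makes $n$ as large as we need.

### 5.1 Atoms, blocks and plans

We use a tree partition in the style of Frederickson [8].

**Lemma 5.1 (Partition).** Consider a tree of maximum degree three, with node weights in $[0,S]$ and total weight $n\ge S$. It can be partitioned in polynomial time into at most $8n/S$ subtrees, each of weight at most $S$ and with at most three leaving edges.

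*Proof.* Start from single nodes, and merge adjacent parts whenever their union meets both conditions. Suppose $g\ge2$ parts remain. They form a tree of maximum degree three, so more than $g/2$ of them have degree at most two. Pair each of these with a neighbour. Such a pair has at most three leaving edges, so its weight exceeds $S$. Each part lies in at most four pairs, which gives $gS/2<4n$. ∎

Apply the lemma to the layout with $S=s$, weighting each node by its number of cities. We call the resulting vertex sets *atoms*. For $s\le S\le n$, applying it again to the tree of atoms gives at most $8n/S$ *blocks of size $S$*. Each block is a union of atoms, with at most $S$ cities and at most $3t$ ports.

**Definition 5.2 (Plan).** A plan is a pair $\sigma=(L,F)$. Here $L$ is a set of city pairs, each within one atom, and $F$ is a multiset of edges of $H$ with multiplicities at most two. In the multigraph $L+F$, all degrees must be even, every city must have degree two, and the edges must form one connected component. The cost is $w(\sigma)=w(L)+w(F)$.

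The set $L$ is thin. Shortcutting an Euler circuit of $L+F$ gives a tour $\pi$ with
$$C(\pi)\le w(\sigma),\qquad L\subseteq E_\pi,\qquad a(\pi,\pi')\le n-|L\setminus E_{\pi'}|\ \text{ for every tour }\pi'. \tag{3}$$

A *partial plan* on a block is defined in the same way on its cities, edges and half-edges, with no connectivity condition and no parity condition at the ports. Its *type* records the degree of each port, the partition of the ports into components, and whether zero, one or more nontrivial components contain no port. A block has $O(1)$ types. We use two facts about them.

**(P1)** Whether partial plans on the blocks combine into a plan depends only on their types. Indeed, the two halves of each cut edge must have equal multiplicity, and the union must have exactly one nontrivial component.

**(P2)** A linear function of $(L,F)$ can be optimized in polynomial time over the partial plans of a given type on a block. To see this, add all city pairs within atoms to $H$ as edges. The layout then has width at most $t+s^2$. Process the block's subtree from the leaves upwards, and keep a best partial plan of each of the $O(1)$ types on the vertices below each node. Each step combines types at the children with $O(1)$ further multiplicities.

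### 5.2 Every tour has a plan

**Lemma 5.3 (Structure).** Let $\pi$ be a tour and let $Y$ be a family of at most $k$ thin sets. There is a plan $\sigma=(L,F)$ with
$$w(\sigma)\le(1+\xi)C(\pi),\qquad|L|\ge(1-\xi)n,\qquad|L\cap y|\le|E_\pi\cap y|+\xi n\quad(y\in Y).$$

*Proof.* Take the standard routing of $\pi$.

*Hubs.* Create a voter for each of the $2n$ ends of routes. The candidates are the non-city vertices of $H$. A voter ranks the interior vertices of its route in the order met from its end, followed by all other candidates. Let $A$ be the set given by (T4) for $K=\lfloor\xi n/(2q)\rfloor\ge\xi n/(4q)$.

The *hubs* are the vertices of $A$ and the ends of all edges of $H$ between different atoms. No city is a hub. There are at most $8tn/s$ edges between atoms, so the number of hubs is at most $K+16tn/s\le\xi n/q$.

If a route contains a hub, its two *stubs* are the subpaths from each end to the first hub met. A stub lies within one atom, as does a route without hubs. Call both kinds of path *short*.

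Follow a short path from its city, choosing either end if it has no hub. When it leaves a non-city vertex $x$, the corresponding voter ranks $x$ above all of $A$. By (T4), this happens for fewer than $64n/K\le m/2$ short paths at each $x$. An edge at a city lies on two short paths. Hence *every edge of $H$ lies on at most $m$ short paths*.

*Splitting.* Build a multigraph $\Gamma$ from the routed tour. Replace each route without hubs by its tour edge, and put that edge in $L$. Replace each stub by a single edge from its city to its hub, and keep the remaining parts of the routes. Then $\Gamma$ is connected, its degrees are even, and every city has degree two.

While some hub $x$ has at least $q+2$ stubs, take one of them, $ux$. The component of $\Gamma-x$ containing $u$ is joined to $x$ by an even number of edges. Call another stub $vx$ *admissible* unless $ux$ and $vx$ are the only two such edges. At least $q$ stubs are admissible. Choose one uniformly at random, replace $ux$ and $vx$ by $uv$, and add $uv$ to $L$.

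This is the usual splitting operation for Eulerian graphs [7]. Every component of $\Gamma-x$ keeps an edge to $x$, so the three properties of $\Gamma$ persist. If $v=u$, or if $uv$ is already in $L$, then $vx$ is inadmissible. So $uv$ is a new pair of distinct cities, both in the atom of $x$.

When the process stops, expand the remaining stubs into their paths, and reduce multiplicities above two in steps of two. This gives a plan. Counting degrees at the cities shows that $2(n-|L|)$ stubs remained. Each hub has at most $q+1\le2q$ of them, so $n-|L|\le\xi n$.

*Cost.* Each edge of $L$ is no longer than the short paths it replaced. Charging it to those paths, we pay at most (2) outside $Z$ for $L$ and $F$ together. Each edge of $Z$ is charged at most $m$ times for $L$ and twice for $F$. Therefore $w(\sigma)\le(1+(m+4)\eta)C(\pi)=(1+\xi)C(\pi)$.

*Overlap.* Fix $y\in Y$. At any step, at most four stubs belong to neighbours of $u$ in $y$. The new edge thus lies in $y$ with conditional probability at most $4/q$. There are at most $n$ steps. With $j=\lceil\xi n\rceil$, the probability that at least $j$ new edges lie in $y$ is at most
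$$\binom nj\Bigl(\frac4q\Bigr)^j\le\Bigl(\frac e8\Bigr)^j<e^{-\xi n}.$$
Since $|Y|\le e^{\xi n}$, some outcome works for every $y$. ∎

### 5.3 Finding a far plan

**Lemma 5.4 (Search).** Let $B>0$, let $Y$ be a family of at most $k$ thin sets, and let $z_y$ be a target for each $y\in Y$. In time polynomial in $n$ and $k$ we can either find a plan with
$$w(\sigma)\le(1+\xi)B,\qquad|L\setminus y|\ge z_y-2\xi n\quad(y\in Y),$$
or certify that no plan has cost at most $B$ and $|L\setminus y|\ge z_y$ for all $y$.

*Proof.* Use blocks of size $S=2\xi^2n/\ln(k/\xi)$, which is at least $s$ when $\gamma$ is small. There are $O(\log k)$ blocks, and hence $k^{O(1)}$ assignments of types to blocks. Enumerate those that give a plan according to (P1).

For each assignment, form the product over the blocks of the convex hulls of the partial plans of the assigned type. By (P2) and (T5), we can test whether this polytope has a point satisfying the linear inequalities $w\le B$ and $|L\setminus y|\ge z_y$. If every test fails, no plan satisfies them.

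Otherwise (T5) gives a distribution on partial plans for each block, such that the inequalities hold in expectation. Choose independently in the blocks. Every outcome is a plan by (P1). A block with $n_j$ cities contributes between $0$ and $n_j$ to $|L\setminus y|$, so Lemma 3.3 finds the required outcome. ∎

## 6 Selection Beyond the Triangle Inequality

Greedy selection succeeds at a given radius if fewer than $k$ balls of that radius cannot cover the solution space. The classical analysis uses half the optimal distance, below which a ball contains at most one optimal tour. At the larger radius given by the Johnson bound of coding theory, a ball contains only a constant number of optimal tours. That alone would yield only $\Omega(k)$ tours. We recover all $k$ by recombining the optimal solutions block by block.

### 6.1 Mixing an optimal set

**Lemma 6.1 (Mixing).** There is a constant $k_0$ with the following property. Let $k\ge k_0$, and let $\sigma_1,\dots,\sigma_k$ be plans of cost at most $B$, with $|L_i|\ge(1-\xi)n$ and $|L_i\cap L_{i'}|\le\alpha n$ for $i\ne i'$. Put
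$$R=\bigl(1-\xi-\sqrt{\alpha+\xi}\bigr)n.$$
Then there is a distribution on plans $(L,F)$ of cost at most $(1+\xi)B$ such that, for every tour $\pi$,
$$\Pr\bigl[\,|L\setminus E_\pi|\le R-2\xi n\,\bigr]<1/k.$$

*Proof.* We first record the Johnson bound in the form we need:
$$\text{if }|y|\le n,\text{ then }|L_i\setminus y|\le R\text{ for at most }1/\xi\text{ indices }i. \tag{4}$$
Suppose there are $p$ such indices, and let $x_e$ count those with $e\in L_i$. Each of them has $|L_i\cap y|\ge n\sqrt{\alpha+\xi}$. By Cauchy–Schwarz,
$$p^2(\alpha+\xi)n^2\le\Bigl(\sum_{e\in y}x_e\Bigr)^2\le n\sum_ex_e^2\le n(pn+p^2\alpha n),$$
so $p\le1/\xi$.

*Clusters.* Use blocks of size $\xi n$. Their number $g$ satisfies $2\le g\le8/\xi$. Write $\sigma_i^j$ and $L_i^j$ for restrictions to block $j$, and let $\mathcal R=\{0,\xi n/g,2\xi n/g,\dots,\xi n\}$. For $r\in\mathcal R$, a *$(j,r)$-ball* is a set of indices
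$$\{i:|L_i^j\setminus y|\le r\},$$
whose centre $y$ is a thin set on the cities of block $j$. Every index lies in such a ball, since we may take $y=L_i^j$.

For each $(j,r)$, partition the indices greedily. Choose a ball containing the most unclustered indices, make those indices a *cluster*, and repeat. The *rank* of $i$ at $(j,r)$ is the integer part of the base-two logarithm of its cluster's size. For every $h$:

- (a) there are at most $k/2^h$ clusters of rank $h$;
- (b) every $(j,r)$-ball contains fewer than $2^{h+1}$ indices of rank $h$.

For (b), all indices of rank $h$ were unclustered when the first cluster of that rank was chosen, and that cluster was as large as possible.

*The distribution.* The *profile* of $i$ consists of all its ranks, the types of all $\sigma_i^j$, and the integers $\lceil g\,w(\sigma_i^j)/(\xi B)\rceil$. There are $N=O((1+\log_2k)^{g(g+1)})$ profiles. Let $I$ be a set of at least $k/N$ indices with the same profile.

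Choose $i_1,\dots,i_g$ independently and uniformly from $I$, and use $\sigma_{i_j}^j$ in block $j$. By (P1) this is a plan. In each block its cost exceeds that of a fixed member of $I$ by at most $\xi B/g$, so its total cost is at most $(1+\xi)B$.

*The probability.* Fix $r_1,\dots,r_g\in\mathcal R$ with $\sum_jr_j\le R-\xi n$. Let $h_j$ be the common rank of $I$ at $(j,r_j)$, and put $N_j=k/2^{h_j}$. By (a), at most $N_j$ of the $(j,r_j)$-clusters meet $I$.

Omit one block $j_0$, and choose one of these clusters in every other block. The union $y$ of their centres has at most $n$ edges. An index in all the chosen clusters satisfies
$$|L_i\setminus y|\le\sum_{j\ne j_0}r_j+\xi n\le R.$$
By (4), there are at most $1/\xi$ such indices. Every member of $I$ arises from some choice of clusters, so $\prod_{j\ne j_0}N_j\ge\xi|I|$. Multiplying over all $j_0$ gives
$$\prod_jN_j\ge(\xi|I|)^{g/(g-1)}.$$

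The edges of $\pi$ inside a block form a thin set. By (b) and independence, the probability that $|L_{i_j}^j\setminus E_\pi|\le r_j$ for all $j$ is therefore at most
$$\prod_j\frac{2k}{N_j|I|}\le(2N)^g\Bigl(\frac{\xi k}N\Bigr)^{-g/(g-1)}.$$

Finally, suppose $|L\setminus E_\pi|\le R-2\xi n$. Rounding each block's contribution up to $\mathcal R$ gives radii with sum at most $R-\xi n$. A union bound over the at most $(g+1)^g$ vectors of radii bounds the probability by $(\log k)^{O(1)}k^{-1-\xi/8}$. This is below $1/k$ for large $k$. ∎

### 6.2 Removing the additive error

**Lemma 6.2 (Shuffling).** For every $\varepsilon\in(0,1/2]$ there is $\zeta\in(0,\varepsilon/100)$ with the following property. Let $\bar a\ge\varepsilon n$, and let $\pi_1,\dots,\pi_k$ be tours, not necessarily distinct, with pairwise overlaps at most $\bar a+\zeta n$. Without knowing $\bar a$, we can compute in polynomial time tours $\pi'_i$ with $C(\pi'_i)\le(1+\varepsilon)C(\pi_i)$ and pairwise overlaps at most $\bar a$.

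*Proof.* Put $b=\lceil8/\varepsilon\rceil$, $p=\varepsilon/(3b)$ and $\zeta=p\varepsilon/8$. We modify the tours one at a time.

Cut the current tour into windows of $b$ consecutive edges, leaving fewer than $b$ edges untouched. Independently for each window, with probability $p$, put its $b-1$ interior cities in uniformly random order. This multiplies the window's length by at most $b$, so the expected cost grows by a factor at most $1+\varepsilon/3$.

Another tour has at most $b-1$ edges among the interior cities of a window. Each appears in the shuffled window with probability $2/(b-1)$. Counting the two end edges as well, a shuffled window shares at most four edges with that tour in expectation. An overlap $a$ thus becomes at most $(1-p)a+4pn/b+b$ in expectation.

Apply Lemma 3.3 with accuracy $\zeta$ and $S=b$, letting $X_y$ count the edges outside another current tour $y$. For small $\gamma$ its hypothesis holds and $b\le\zeta n$. The cost grows by a factor at most $(1+\varepsilon/3)(1+\zeta)\le1+\varepsilon$. Every overlap involving the modified tour becomes at most
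$$(1-p)(\bar a+\zeta n)+\tfrac12p\varepsilon n+3\zeta n\le\bar a-p\bar a+p\varepsilon n\le\bar a.$$
The hypothesis of the lemma is preserved, so we can continue with the next tour. ∎

### 6.3 The end-to-end guarantee

**Theorem 6.3 (Main guarantee).** For every $\ell\ge2$ and $\varepsilon\in(0,1/2]$ there are $\gamma>0$ and a deterministic algorithm with the following property. Given $n$ cities in $\mathbb R^\ell$, a tolerance $c\ge1$ and $2\le k\le\min\{N_c,e^{\gamma n}\}$, it runs in time $(nk)^{O(1)}$ and returns a set $\Pi$ of $k$ distinct tours, each of cost at most $(1+\varepsilon)cC^*$, with
$$a(\Pi)\le\max\bigl\{\sqrt{n\,a^*},\ \varepsilon n\bigr\}.$$

*Proof.* Take $\zeta$ from Lemma 6.2 for accuracy $\varepsilon/2$, and put $\xi=\zeta^2/9$. If $k<k_0$, use Theorem 4.3 and $a^*\le\sqrt{na^*}$. Assume now that $k\ge k_0$.

Let $o_1,\dots,o_k$ be an optimal set. For the analysis only, convert these tours to plans in order. For $o_i$, apply Lemma 5.3 with
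$$Y=\{L_1,\dots,L_{i-1},E_{o_{i+1}},\dots,E_{o_k}\}.$$
For $i<j$ this gives
$$|L_i\cap L_j|\le|L_i\cap E_{o_j}|+\xi n\le a^*+2\xi n.$$
So Lemma 6.1 applies with $\alpha=a^*/n+2\xi$ and $B=(1+\xi)c\widehat C$. By a union bound, given any fewer than $k$ tours, some plan of cost at most $(1+\xi)^2c\widehat C$ has $|L\setminus E_\pi|>R-2\xi n$ for all of them.

The algorithm starts with the tour from (T1). In each further round it runs Lemma 5.4 against the tours already chosen, with budget $(1+\xi)^2c\widehat C$ and a common target $z$. It takes the largest $z\in\{0,\dots,n\}$ for which a plan is returned, and adds the tour of that plan.

By the previous paragraph, the chosen plan has $|L\setminus E_\pi|\ge R-4\xi n$ for each earlier tour $\pi$. By (3), all tours cost at most $(1+\xi)^4cC^*$, and their pairwise overlaps are at most
$$\bigl(\sqrt{a^*/n+3\xi}+5\xi\bigr)n\le\sqrt{na^*}+3\sqrt\xi\,n=\sqrt{na^*}+\zeta n.$$
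Finish with Lemma 6.2, taking $\bar a=\max\{\sqrt{na^*},\varepsilon n\}$. The total cost factor is $(1+\xi)^4(1+\varepsilon/2)\le1+\varepsilon$. Since $\bar a<n$, the tours are distinct. ∎

The overlap bound is at most $(n+a^*)/2$, so it implies both diversity inequalities of [16, Theorem 4.7]. With $x=\sqrt{a^*/n}$, equation (1) gives the sharper form
$$D(\Pi)\ge\min\Bigl\{1-\varepsilon,\ \frac{2-x^2}{2+x-x^2}\,D_k^*(\Omega_c)\Bigr\}.$$
The fraction exceeds $1/2$ on every instance. It tends to $1$ as $x\to0$ and to $1/2$ as $x\to1$. For example, if the optimal Jaccard similarity is $0.1$ and $\varepsilon$ is small, the guaranteed similarity falls from about $0.42$ to about $0.27$. If $k$ edge-disjoint feasible tours exist, it falls from $1/3$ to at most $\varepsilon$.

## 7 Sampling Within the Exact Budget

So far we have exchanged partial plans only when their types agree. If all ports can be connected cheaply, this restriction disappears. The number of blocks we can then afford is governed by
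$$\Lambda=\Bigl(\frac{\mathrm{MST}(V)}{\operatorname{diam}(V)}\Bigr)^{\ell/(\ell-1)}.$$
By (T3), $\Lambda=O(n)$. For independent uniform points in a cube, $\Lambda=\Theta(n)$ with probability tending to one, because $C^*=\Theta(n^{1-1/\ell})$ [3].

**Theorem 7.1 (End-to-end guarantee from $k$ draws).** Fix $\ell$, $c>1$ and $\varepsilon\in(0,1)$. There are $\gamma>0$ and $k_1$ such that, whenever $2\le k\le e^{\gamma\Lambda}$, we can construct samplers $\mu_1,\dots,\mu_k$ on $\Omega_c$ in time polynomial in $n$ and $k$. A draw takes expected polynomial time. For $i\ne j$, independent draws satisfy
$$\Pr_{\pi\sim\mu_i,\,\pi'\sim\mu_j}\bigl[d(\pi,\pi')<(1-\varepsilon)D_k^*(\Omega_c)\bigr]\le e^{-3\gamma\Lambda}.$$
Consequently, one draw from each sampler gives $D(\Pi)\ge(1-\varepsilon)D_k^*(\Omega_c)$ with probability at least $1-e^{-\gamma\Lambda}$. For $k>k_1$ the samplers are identical.

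*Proof.* Since $\Lambda=O(n)$, the assumption on $k$ in Sections 5 and 6 holds for small $\gamma$. Apply Lemma 6.2 with accuracy $\min\{c-1,1/2\}$ to $k$ copies of an optimal tour, with $\bar a=(1-\zeta)n$. It shows that
$$n-a^*\ge\zeta n. \tag{5}$$
Put $\theta=\varepsilon\zeta/4$. Choose $\xi\le\varepsilon\zeta/36$ so small that
$$(1+\xi)^3\bigl(c-\theta(c-1)\bigr)+\xi\le c/(1+\xi)^2. \tag{6}$$
Let $k_1=\lceil1/\xi\rceil$ and $k'=\min\{k,k_1\}$.

*Base plans.* Theorem 4.3 gives tours $\pi_1,\dots,\pi_{k'}$ of cost at most $(1+\xi)cC^*$. Their overlaps are at most $a^*$, because $k'\le k$. Convert them to plans in order. For $\pi_i$, let $Y$ consist of the empty set, the earlier sets $L_j$ and the edge sets of the later tours. Run Lemma 5.4 with
$$B=(1+\xi)C(\pi_i),\qquad z_y=n-|E_{\pi_i}\cap y|-2\xi n.$$
Lemma 5.3 shows that these targets are attainable. The returned plan $\sigma_i$ has $|L_i\cap y|\le n-|L_i\setminus y|\le|E_{\pi_i}\cap y|+4\xi n$. Hence
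$$w(\sigma_i)\le(1+\xi)^3cC^*,\qquad|L_i|\ge(1-4\xi)n,\qquad|L_i\cap L_j|\le a^*+8\xi n\quad(i\ne j).$$
In the same way, the tour from (T1) gives a plan $\sigma_0$ of cost at most $(1+\xi)^3C^*$ with $|L_0|\ge(1-4\xi)n$.

*Connecting the ports.* Use blocks of size $S=8n/(\beta\Lambda)$, for a small constant $\beta>0$. There are at most $3t\beta\Lambda$ ports. By (T3), their minimum spanning tree has length $O((t\beta)^{1-1/\ell})\,\mathrm{MST}(V)$. Choose $\beta$ so that this is at most $\xi C^*/2$ and $S\ge s$. Since $\Lambda\ge(\ln2)/\gamma$, a small $\gamma$ also ensures $S<n$.

Take an arbitrary base plan in each block. In the union of their restrictions, only ports can have odd degree. Every nontrivial component contains a port, because each base plan is connected and no block contains all cities. Add the spanning tree of the ports, and then a second copy of those tree edges needed to make all degrees even. Shortcutting gives a tour that contains the union $L$ of the chosen city pairs. The added cost is at most $\xi C^*$.

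*The samplers.* Independently in each block, sampler $\mu_i$ takes $\sigma_0$ with probability $\theta$. Otherwise it takes $\sigma_i$ if $k\le k_1$, and a uniformly random one of $\sigma_1,\dots,\sigma_{k'}$ if $k>k_1$. It builds the tour and accepts it if its cost is at most $c\widehat C/(1+\xi)$. If not, it starts again.

The acceptance threshold lies between $cC^*/(1+\xi)$ and $cC^*$, so accepted tours belong to $\Omega_c$. By (6), a trial has expected cost at most $cC^*/(1+\xi)^2$. Markov's inequality shows that it is accepted with probability at least $\xi/2$.

*Collisions.* Consider independent trials of $\mu_i$ and $\mu_j$, where $i\ne j$, with pair sets $L$ and $L'$. The overlap of their tours is at most
$$X=|L\cap L'|+(n-|L|)+(n-|L'|).$$
In any block, the probability that either trial uses $\sigma_0$ is at most $2\theta$. The probability that both use the same one of the other base plans is at most $\xi$. All blocks use the same probabilities, so
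$$\mathbb EX\le a^*+(2\theta+17\xi)n.$$
Blocks contribute independently to $X$, and a block with $n'$ cities contributes between $0$ and $2n'$. By Hoeffding's inequality, even after conditioning on both acceptances, $X$ exceeds $a^*+(2\theta+18\xi)n$ with probability at most
$$\frac4{\xi^2}\,e^{-\xi^2n/(2S)}=\frac4{\xi^2}\,e^{-\xi^2\beta\Lambda/16}\le e^{-3\gamma\Lambda}.$$
The last inequality holds for small $\gamma$, again because $\Lambda\ge(\ln2)/\gamma$.

Outside this event the overlap $a$ is at most $a^*+\varepsilon\zeta n$. By (5), $n-a\ge(1-\varepsilon)(n-a^*)$. The function $2h/(1+h)$ in (1) is increasing, concave and zero at zero, so the same factor holds for the Jaccard distance. A union bound over the pairs completes the proof. ∎

Theorem 6.5 of [16] assumes a collision rate of at most $1/(4k)$, at a threshold no larger than $D^*_{4k}(\Omega_c)$. On these instances and for $k>k_1$, Theorem 7.1 constructs a sampler with collision rate at most $k^{-3}$ at the threshold $(1-\varepsilon)D_k^*(\Omega_c)$.

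## 8 Conclusion

Euclidean tours can be simplified enough for dynamic programming while almost preserving their overlaps. This gives polynomial-time guarantees for D-TSP against the best $k$ feasible tours. With an arbitrarily small relaxation of the budget, the overlap is at most $a^*$ for fixed $k$, and at most $\max\{\sqrt{na^*},\varepsilon n\}$ for up to exponentially many tours. On spread-out instances, sampling alone is nearly optimal within the exact budget. It remains open whether $\sqrt{na^*}$ can be lowered to $a^*$ for unbounded $k$ on all instances.

## A The skeleton graph

We prove Lemma 4.1, following the patching arguments of [1, 19].

**Portals.** Scale the instance so that $\operatorname{diam}(V)=\sqrt\ell\,n/\eta$. Then $\eta C^*/n\ge2\sqrt\ell$. Round each city to a nearest integer point, which is at distance at most $\sqrt\ell/2$. By (T2), the rounded points have a spanner of stretch $1+\eta/3$ and total length $O(C^*)$.

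A *unit cell* is a unit cube centred at an integer point. In the relative interior of each facet place $r_0=O(1)$ *portals*, so that every point of the facet is within $\eta/(6\sqrt\ell)$ of one.

A spanner edge $xx'$ passes through a sequence of facet-adjacent unit cells, if we order simultaneous crossings arbitrarily. It makes $\|x-x'\|_1\le\sqrt\ell\,|xx'|$ crossings. Moving each crossing to a nearest portal of its facet lengthens the edge by a factor at most $1+\eta/3$. In total, $O(C^*)$ portals are used. The rounded positions of any cities $u,v$ are now joined by a polygonal path of length at most
$$(1+\eta/3)^2(|uv|+\sqrt\ell)\le(1+\eta)|uv|+\eta C^*/n. \tag{7}$$

**The quadtree.** Translate the rounded points into $\{0,\dots,2^h-1\}^\ell$, with $2^h=O(\operatorname{diam}V)$. Choose a shift $z$ uniformly from the same set. The root cell consists of the unit cells centred in $\{0,\dots,2^{h+1}-1\}^\ell-z$. Subdivide it completely, calling cells of side $2^j$ *level $j$*. There are polynomially many cells and shifts.

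Let $\Theta$ be a hyperplane between unit cells, normal to axis $i$. The coordinates of $z$ other than $z_i$ determine nested tilings of $\Theta$ by *faces* of side $2^j$, for $0\le j\le h$. The level-$j$ faces can be facets of level-$j$ cells only if $\Theta$ belongs to the level-$j$ grid. This event depends only on $z_i$ and has probability $2^{-j}$.

Fix a large constant $r\ge r_0$, and give each face $f$ a set $X_f$ of at most $r$ representatives. At level zero, $X_f$ is the set of used portals in $f$. At higher levels, let $U_f$ be the union of the representative sets of the $2^{\ell-1}$ subfaces. If $|U_f|\le r$, put $X_f=U_f$. Otherwise call $f$ *crowded*, and let $X_f$ consist of one point of $U_f$. These definitions do not depend on $z_i$.

**The graph and its layout.** Each non-root cell owns a private copy of every representative of its facets. A unit cell to which a city was rounded also owns its centre. Join two such vertices if their cells are equal, are siblings, or are parent and child. From each centre hang a path of further copies of that centre, one for each city rounded to it, and join each city to its own copy. This is $H$.

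The layout has a node for each cell, holding its at most $2\ell r+1$ vertices. Below each unit cell is a path of nodes, each holding one city and its neighbour. Replace each parent–children star by a binary tree with empty inner nodes. An edge of $H$ separated by an edge of this binary tree has both ends among the vertices of that parent and its children. The width is therefore at most $((2^\ell+1)(2\ell r+1))^2$, and item 1 holds.

**The set $Z$.** Put into $Z$ all edges at cities and all edges of length zero. These have total length at most $n\sqrt\ell/2\le\eta C^*/4$. For each non-root cell and each crowded facet $f$ of it, also include a minimum spanning tree on the copies of $U_f$ owned by its children.

Since $|U_f|\le2^{\ell-1}r$, such a tree at level $j$ has length $O(2^jr^{1-1/\ell})$ by (T3). A face is a facet of at most two cells. Averaging over $z_i$, each crowded face thus contributes $O(r^{1-1/\ell})$.

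Each crowded face discards at least $r$ representatives. If $\Theta$ has $x_\Theta$ used portals, it therefore has at most $x_\Theta/r$ crowded faces over all levels. The expected total length of the trees is
$$O\Bigl(r^{-1/\ell}\sum_\Theta x_\Theta\Bigr)=O(r^{-1/\ell}C^*),$$
with a constant independent of $r$. Choose $r$ to make this at most $\eta C^*/2$, and take the shift minimizing $w(Z)$. This proves item 2.

**Paths.** Consider a used portal between two unit cells, and follow their ancestors upwards until they are siblings. At each level the two ancestors share a facet $f$ containing the portal. If $f$ is not crowded, the current representative survives, and on each side a zero-length edge joins its successive copies. If $f$ is crowded, then on each side the spanning tree and a zero-length edge lead to the copy of the single point of $X_f$. Both sides therefore arrive at copies of the same point in sibling cells, and these are joined by a zero-length edge.

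So the two unit-cell copies of every used portal are connected within $Z$. Each city is also connected to its centre within $Z$, and each segment of the polygonal path in (7) is an edge of $H$. Together these give a walk from $u$ to $v$ whose length outside $Z$ is bounded by (7). Deleting its loops proves item 3. ∎
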